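# Newton's method under a Krylov–Lipschitz condition and, for holomorphic equations, under the interval Newton test with a fixed margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a continuously differentiable operator on an open convex subset of a Banach space, with $F'(x_0)$ invertible, and let $a$ be the first Newton correction. The Newton–Kantorovich theorem needs a bound on the norms of the difference quotients of $F'(x_0)^{-1}F'$. We show that it suffices to bound powers on the single vector $a$. Suppose that $\|T^ma\|\le\eta\ell_1\cdots\ell_m$ for all $m\ge0$ and all convex combinations $T$ of these quotients, with $\ell_m$ nondecreasing. Then Newton's method converges if $8\eta\prod\ell_m^{2^{-m}}\le1$ and the domain contains the closed ball of radius $2\eta$ about $x_0$. The Lipschitz and center-Lipschitz constants may be arbitrarily large. For each bounded nondecreasing sequence $\{\ell_m\}$ the criterion is optimal within a factor 16. We deduce a result for holomorphic operators on any complex Banach space: if the interval Newton operator maps a ball into the concentric ball of $1/24$ of the radius, then Newton's method converges quadratically from the center, at a rate independent of dimension, norm and conditioning.

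*MSC:* 65J15; 65H10; 65G20; 47J25

*Keywords:* Newton's method; Banach space; Newton–Kantorovich hypothesis; Semilocal convergence; Renorming; Interval Newton test; Approximate zero

## 1. Introduction

We consider the equation

$$F(x)=0, \tag{1}$$

where $F$ maps an open convex subset $D$ of a Banach space $X\neq\{0\}$ into a Banach space $Y$ and is continuously Fréchet-differentiable. We ask which data guarantee the convergence of Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\quad(n\ge0). \tag{2}$$

Throughout, $F'(x_0)$ has a bounded inverse and $a=-F'(x_0)^{-1}F(x_0)$. Open and closed balls are written $U(x,r)$ and $\bar U(x,r)$.

Kantorovich's answer [10] uses the bounds

$$\|a\|\le\eta,\qquad \|F'(x_0)^{-1}[F'(x)-F'(y)]\|\le\ell\|x-y\|\quad(x,y\in D) \tag{3}$$

and the hypothesis $2\ell\eta\le1$. Argyros [1] brought in the center-Lipschitz constant $\ell_0\le\ell$, which corresponds to $y=x_0$ in (3), and weakened the hypothesis to $(\ell_0+\ell)\eta\le1$. Argyros and Hilout [2] reached

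$$\Big(4\ell_0+\sqrt{\ell_0\ell}+\sqrt{\ell_0\ell+8\ell_0^2}\Big)\eta\le4 .$$

Criteria involving $\ell_0$ alone appear in [6,9]. All of these require $2\ell_0\eta\le1$, so the derivative must vary little in operator norm. Directional variants of (3) are also in use [5]. They involve all directions, or the Newton directions at points other than $x_0$.

Existence of a solution can be certified with much less. Let $\mathcal A$ be the norm-closed convex hull of $\{F'(x):x\in U(x_0,r)\}$. The *interval Newton test* (see [13]), written for balls, asks that

$$\text{every }A\in\mathcal A\text{ is invertible and }\ \|A^{-1}F(x_0)\|\le\theta r, \tag{4}$$

where $\theta<1$. No Lipschitz constant occurs here. The norm form of the Krawczyk–Moore test [11,12] implies (4). Such tests were compared with Kantorovich's theorem in [14,15], and they are now used to certify zeros of complex polynomial systems [3,8]. They give linear convergence of an iteration with a frozen derivative. For real equations they do not give convergence of (2), however small $\theta$ is.

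Our approach is to give up operator norms. Put

$$\mathcal T=\operatorname{conv}\left\{\frac{F'(x_0)^{-1}[F'(x)-F'(y)]}{\|x-y\|}:\ x,y\in D,\ x\ne y\right\}.$$

We say that $F$ satisfies the *Krylov–Lipschitz condition* with constants $\eta>0$ and $0<\ell_1\le\ell_2\le\cdots$ if

$$\|T^ma\|\le\eta\,\ell_1\ell_2\cdots\ell_m\qquad(T\in\mathcal T,\ m\ge0) \tag{5}$$

and

$$\bar\ell:=\ell_1^{1/2}\ell_2^{1/4}\ell_3^{1/8}\cdots<\infty. \tag{6}$$

For $m=0$, (5) means $\|a\|\le\eta$. Under (3) we can always take $\ell_m=\ell$, but $\bar\ell/\ell_0$ can be arbitrarily small.

We prove that (2) converges if $8\bar\ell\eta\le1$ and $D$ contains the usual ball (Theorem 3). For bounded sequences $\{\ell_m\}$ this is optimal within a factor 16 (Proposition 1). We then show that, for holomorphic $F$, the test (4) with $\theta\le1/24$ makes $x_0$ an approximate zero in Smale's sense [19] (Theorem 4). To our knowledge both results are new. We do not determine the best constants in place of $8$ and $1/24$.

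The difficulty is that Newton's method multiplies different elements of $\mathcal T$, whereas (5) controls only powers of one element. The symmetry of second differences of $F$ closes this gap. It yields an invariant subspace with a norm in which (3) holds with constant $4\bar\ell$ (Theorem 1).

Three ingredients have known antecedents. Building a norm from products of operators goes back to Rota and Strang [16]. The weights in Lemma 1 express the counting argument of Siegel and Brjuno [4,18]. The recursion in Lemma 3 resembles the shifting of roots of trees in the theory of symplectic Runge–Kutta methods [17].

The examples in Section 4 show that:

(1) our criterion can hold while $\ell_0\eta$ is arbitrarily large;

(2) this occurs for a natural class of discounted fixed point equations;

(3) neither holomorphy nor the convex hull can be omitted from Theorem 4.

## 2. Semilocal analysis of Newton's method

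In this section we assume (5) and (6), and we regard complex spaces as real ones. We begin with the scalar estimates. Define

$$\mu_0=1,\qquad \mu_m=m^m\ell_1\cdots\ell_m\quad(m\ge1),$$

and, for $n\ge1$,

$$k(n)=\lfloor\log_2n\rfloor,\qquad w(n)=(3n-2)\prod_{j\ge1}\left(\frac{\ell_{j+1}}{\ell_j}\right)^{(\min\{n,2^j\}-1)/2^j}.$$

**Lemma 1.** *The sequence $\{w(n)\}$ is finite and nondecreasing, and $w(1)=1$. Moreover,*

$$\mu_{m+1}\le(3m+1)\,\ell_{m+1}\,\mu_m\qquad(m\ge0), \tag{7}$$

$$(4p-3)\,\ell_{k(p)+1}\,w(p+q)\le4\bar\ell\,w(p)\,w(q)\qquad(1\le p\le q). \tag{8}$$

**Proof.** For $m=0,1,2$, estimate (7) reduces to $1\le1$, $4\le4$ and $27/4\le7$. For $m\ge3$ the binomial theorem gives

$$\Big(1+\frac1m\Big)^m\le2+\frac{m-1}{m}(\mathrm e-2)\le2+\frac{m-1}{m+1}=\frac{3m+1}{m+1},$$

which is (7).

Taking logarithms in (6), we find

$$\prod_{j\ge1}(\ell_{j+1}/\ell_j)^{2^{-j}}=\bar\ell/\ell_1 .$$

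Since every ratio $\ell_{j+1}/\ell_j$ is at least 1, the first assertions about $w$ follow.

Put $\omega(n)=w(n)/(3n-2)$ and let $p\le q$. The number

$$\min\{p,2^j\}+\min\{q,2^j\}-\min\{p+q,2^j\}$$

is nonnegative for all $j$ and equals $2^j$ for $j\le k(p)$. Hence

$$\frac{\omega(p)\omega(q)}{\omega(p+q)}\ge\frac{\ell_1}{\bar\ell}\prod_{j=1}^{k(p)}\frac{\ell_{j+1}}{\ell_j}=\frac{\ell_{k(p)+1}}{\bar\ell}.$$

We also have

$$4(3p-2)(3q-2)-(4p-3)(3p+3q-2)=(p-1)(12p-10)+(24p-15)(q-p)\ge0 .$$

These two inequalities give (8). □

Replacing $F$ by $x\mapsto F'(x_0)^{-1}F(x_0+x)$ leaves $a$ and $\mathcal T$ unchanged and only translates the iterates. In all proofs, and in the statement of Theorem 1, we therefore assume

$$Y=X,\qquad x_0=0,\qquad F'(0)=I,\qquad F(0)=-a. \tag{9}$$

By a *disc* we mean a nonempty closed convex set $C\subseteq X$ with $C=-C$. The closed unit ball is denoted by $B$. For $z\in X$ let

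$$\mathcal D(z)=\left\{\frac{F'(x+sz)-F'(x)}{s}:\ s\in\mathbf R\setminus\{0\},\ x\in D,\ x+sz\in D\right\}.$$

Then $\mathcal D(tz)=t\mathcal D(z)$ for real $t$. The set $\mathcal T$ is convex and symmetric, so $\mathcal D(z)\subseteq\mathcal T$ for $z\in B$.

**Lemma 2.** *Let $C$ be a disc.*

(a) *$\mathcal D(z)u\subseteq C$ if and only if $\mathcal D(u)z\subseteq C$.*

(b) *If $\mathcal D(z)u\subseteq C$ for all $z\in E_1$ and $u\in E_2$, then the same holds for $z$ and $u$ in the smallest discs containing $E_1$ and $E_2$, respectively.*

**Proof.** Suppose that $\mathcal D(z)u\subseteq C$, and let $x,x+su\in D$ with $s\ne0$. For all small $t\ne0$,

$$\frac{F(x+su+tz)-F(x+su)-F(x+tz)+F(x)}{st}=\int_0^1\frac{F'(x+\tau su+tz)-F'(x+\tau su)}{t}\,u\,d\tau .$$

The right side lies in $C$. As $t\to0$, the left side tends to $s^{-1}[F'(x+su)-F'(x)]z$. This proves (a).

For fixed $z$, the vectors $u$ with $\mathcal D(z)u\subseteq C$ form the disc $\bigcap_{T\in\mathcal D(z)}T^{-1}(C)$. By (a), the admissible $z$ for fixed $u$ also form a disc. This proves (b). □

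Put $e=a/\eta$. For operators $T_1,\dots,T_m$ define

$$S(T_1,\dots,T_m)=\sum_\sigma T_{\sigma(1)}\cdots T_{\sigma(m)}\,e,$$

where $\sigma$ runs over all permutations of $\{1,\dots,m\}$. For $m=0$ this vector is $e$. The polarization identity reads

$$S(T_1,\dots,T_m)=2^{-m}\sum_{\varepsilon_i=\pm1}\varepsilon_1\cdots\varepsilon_m\Big(\sum_{i=1}^m\varepsilon_iT_i\Big)^m e .$$

If all $T_i$ lie in $\mathcal T$, then so does $m^{-1}\sum\varepsilon_iT_i$. Thus (5) gives

$$\|S(T_1,\dots,T_m)\|\le\mu_m\qquad(T_1,\dots,T_m\in\mathcal T). \tag{10}$$

For each $k\ge0$ we define discs $K_{n,k}$ by recursion on $n\ge1$. Let $K_{n,k}$ be the smallest disc containing all vectors

$$\frac{S(T_1,\dots,T_m)}{\mu_m},\quad\text{where}\quad 0\le m\le k,\quad T_i\in\mathcal D(u_i),\quad u_i\in K_{n_i,k},\quad 1+\sum_{i=1}^m n_i=n. \tag{11}$$

In particular, $K_{1,k}$ is the segment from $-e$ to $e$. Induction on $n$, using (10), shows that

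$$K_{n,k}\subseteq K_{n,k+1}\subseteq B .$$

We also set $K_{\infty,k}=B$. By (10), the vector (11) still belongs to $K_{n,k}$ when some $n_i$, and hence $n$, is infinite.

The next lemma is the main step.

**Lemma 3.** *Let $0\le j<k$, $1\le p<\infty$ and $1\le q\le\infty$. If $u\in K_{p,j}$ and $z\in K_{q,k}$, then*

$$\mathcal D(z)u\subseteq(4p-3)\,\ell_{j+1}\,K_{p+q,k}. \tag{12}$$

**Proof.** We fix $j,k$ and use induction on $p$, for all $q$ at once. By Lemma 2(b) we may assume that

$$u=\frac{S(T_1,\dots,T_m)}{\mu_m},\qquad m\le j,\quad T_i\in\mathcal D(u_i),\quad u_i\in K_{n_i,j},\quad\sum_{i=1}^m n_i=p-1 .$$

When $p=1$ we have $m=0$. The sums below are then empty, and no induction hypothesis is needed.

Let $T\in\mathcal D(z)$ and put

$$v_0=\frac{S(T,T_1,\dots,T_m)}{\mu_{m+1}},\qquad v_i=\frac{S(T_1,\dots,T_{i-1},T,T_{i+1},\dots,T_m)}{\mu_m}\quad(1\le i\le m).$$

Since $m+1\le k$, rule (11) gives

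$$v_0\in K_{p+q,k},\qquad v_i\in K_{p+q-n_i,k}.$$

Sorting the products in $S(T,T_1,\dots,T_m)$ by their leftmost factor, we obtain

$$Tu=\frac{\mu_{m+1}}{\mu_m}\,v_0-\sum_{i=1}^mT_iv_i. \tag{13}$$

By (7), the first term on the right lies in $(3m+1)\ell_{j+1}K_{p+q,k}$.

Since $n_i<p$, the induction hypothesis gives

$$\mathcal D(v_i)u_i\subseteq(4n_i-3)\,\ell_{j+1}K_{p+q,k}.$$

By Lemma 2(a), the same disc contains $\mathcal D(u_i)v_i$, and hence $T_iv_i$. Finally,

$$3m+1+\sum_{i=1}^m(4n_i-3)=4p-3 .$$

Thus (12) follows from (13), because $K_{p+q,k}$ is convex and symmetric. □

We can now construct the norm.

**Theorem 1.** *Assume (5), (6) and (9). There is a real linear subspace $Z\subseteq X$, with a complete norm $|\cdot|\ge\|\cdot\|$, such that $a\in Z$ and $|a|\le\eta$. The operator $F$ maps $D\cap Z$ into $Z$ and is Fréchet-differentiable in this norm, with derivative $F'(x)|_Z$. For $x,y\in D\cap Z$ and $u\in Z$,*

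$$\big|[F'(x)-F'(y)]u\big|\le4\bar\ell\,|x-y|\,|u|, \tag{14}$$

$$\|F'(x)-F'(y)\|\le4\bar\ell\,|x-y|. \tag{15}$$

**Proof.** Put $E_n=w(n)^{-1}K_{n,k(n)}$, and let $K$ be the smallest disc containing all $E_n$ with $1\le n<\infty$. Then $e\in K\subseteq B$.

Let $u\in E_p$ and $z\in E_q$ with $p\le q$. We have $k(p)<k(p+q)$ and $k(q)\le k(p+q)$. Lemma 3, with $j=k(p)$ and $k=k(p+q)$, and then (8) give

$$\mathcal D(z)u\subseteq\frac{(4p-3)\,\ell_{k(p)+1}\,w(p+q)}{w(p)\,w(q)}\,E_{p+q}\subseteq4\bar\ell K .$$

Lemma 2(a) removes the restriction $p\le q$, and Lemma 2(b) yields

$$\mathcal D(z)u\subseteq4\bar\ell K\qquad(z,u\in K). \tag{16}$$

Next let $u\in E_p$ and $z\in B$. Estimate (8) with $q=p$, together with $w(2p)\ge w(p)$, shows that $(4p-3)\ell_{k(p)+1}\le4\bar\ell\,w(p)$. Lemma 3 with $q=\infty$ therefore gives $\mathcal D(z)u\subseteq4\bar\ell B$. By Lemma 2,

$$\mathcal D(u)z\subseteq4\bar\ell B\qquad(u\in K,\ z\in B). \tag{17}$$

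Let $Z=\bigcup_{t>0}tK$, with the norm whose closed unit ball is $K$. Then $\|\cdot\|\le|\cdot|$ and $|a|\le\eta$. A Cauchy sequence in $Z$ converges in $X$. Since $K$ is closed in $X$, it converges to the same limit in $Z$. Hence $Z$ is complete.

The set $D\cap Z$ is open and convex in $Z$. For $x,y$ in this set we have $F'(x)-F'(y)\in\mathcal D(x-y)$, so (16) and (17) give (14) and (15). As $F'(0)=I$, each $F'(x)$ with $x\in D\cap Z$ restricts to a bounded operator on $Z$.

Finally, consider the identity

$$F(x)-F(y)-F'(y)(x-y)=\int_0^1[F'(y+t(x-y))-F'(y)](x-y)\,dt .$$

By (14), the integrand is continuous with values in $Z$. The integral therefore lies in $Z$ and has norm at most $2\bar\ell|x-y|^2$. The choice $y=0$ shows that $F(x)\in Z$, and the general case gives differentiability. □

We shall apply the classical theorem in the following form.

**Theorem 2** (Kantorovich and Akilov [10], Gragg and Tapia [7]). *Assume (3) with $\ell,\eta>0$ and $h=2\ell\eta\le1$. Put*

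$$s^*=\frac{2\eta}{1+\sqrt{1-h}},\qquad \xi=\frac{h}{(1+\sqrt{1-h})^2}, \tag{18}$$

*and suppose that $\bar U(x_0,s^*)\subseteq D$. Then the iterates (2) exist, lie in $U(x_0,s^*)$ and converge to a solution $x^*$ of (1). For $n\ge0$,*

$$\|x_{n+1}-x_n\|\le\xi^{2^n-1}\eta,\qquad\|x_n-x^*\|\le\xi^{2^n-1}s^*. \tag{19}$$

Our semilocal convergence theorem does not assume (3).

**Theorem 3.** *Let $F$ be continuously Fréchet-differentiable on the open convex set $D$, with $F'(x_0)$ invertible. Assume (5), (6) and*

$$h:=8\bar\ell\eta\le1. \tag{20}$$

*Define $s^*$ and $\xi$ by (18) with this $h$, and suppose that $\bar U(x_0,s^*)\subseteq D$. Then every $F'(x_n)$ is invertible, the iterates (2) lie in $U(x_0,s^*)$ and converge to a solution $x^*$ of (1), and (19) holds. In particular, the convergence is R-quadratic if $h<1$.*

**Proof.** The closed ball of radius $s^*$ about $0$ in $Z$ lies in $D\cap Z$. By Theorem 1, we can apply Theorem 2 to $F:D\cap Z\to Z$ with Lipschitz constant $4\bar\ell$. We obtain Newton iterates in $Z$ with $|x_n|<s^*$. They converge to a zero and satisfy (19) in the norm $|\cdot|$, hence also in $\|\cdot\|$.

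By (15),

$$\|F'(x_n)-I\|\le4\bar\ell|x_n|<4\bar\ell s^*\le8\bar\ell\eta\le1 .$$

Thus $F'(x_n)$ is invertible on all of $X$, and these iterates are exactly those of (2). □

**Remark 1.** If (3) holds, finitely many powers already give a criterion. Suppose that (5) has been checked for $m\le k$, with $\ell_k\le\ell$. We may take $\ell_m=\ell$ for $m>k$, and (20) becomes

$$8\eta\,\ell_1^{1/2}\ell_2^{1/4}\cdots\ell_k^{2^{-k}}\,\ell^{\,2^{-k}}\le1 .$$

Each additional power halves the exponent of the Lipschitz constant.

**Remark 2.** In general, powers in a convex set of operators do not control products. Let $E_{ij}$ be the $3\times3$ matrix units, and put $T_1=E_{12}+E_{23}$ and $T_2=E_{21}-E_{32}$. Every linear combination of $T_1$ and $T_2$ is nilpotent, yet $T_1T_2=\operatorname{diag}(1,-1,0)$. The additional structure used in our proof is Lemma 2(a).

**Remark 3.** Theorem 3 does not contain Theorem 2 or the results of [1,2]. With $\ell_m=\ell$ it loses a factor 4 against Theorem 2, and for one real equation it gives no gain. It also makes no claim of uniqueness in $X$. Its advantage appears for systems and operator equations, where it can be arbitrarily large (Examples 1 and 2).

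The product (6) is the right quantity for every bounded sequence.

**Proposition 1.** *Let $\{\ell_m\}$ be positive, nondecreasing and bounded, and let $\bar\ell\eta>2$. There is a quadratic operator, defined on a whole Banach space, which satisfies (5) and has no zero.*

**Proof.** On the space of bounded real sequences with the supremum norm, take $x_0=0$ and

$$F(u)=\big(u_1-\eta,\ u_2-\tfrac12\ell_1u_1^2,\ u_3-\tfrac12\ell_2u_2^2,\ \dots\big).$$

Let $e_m$ be the coordinate vectors, so that $a=\eta e_1$. Every $T\in\mathcal T$ is a weighted shift with $Te_m=\ell_mz_me_{m+1}$ and $|z_m|\le1$. This gives (5). A zero of $F$ would satisfy

$$u_{m+1}^{\,2^{-m}}=\eta\prod_{j=1}^m(\ell_j/2)^{2^{-j}}\longrightarrow\frac{\bar\ell\eta}{2}>1,$$

so it could not be bounded. □

For each such sequence, the supremum of the values of $\eta$ for which (5) with $D=X$ guarantees convergence to a solution therefore lies between $1/(8\bar\ell)$ and $2/\bar\ell$.

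## 3. Newton's method for holomorphic equations

In this section $X$ and $Y$ are complex Banach spaces. Condition (5) can then be deduced from the existence test (4).

**Theorem 4.** *Let $F$ be holomorphic on $U(x_0,r)$, and assume (4) with $0<\theta\le1/24$. Then the iterates (2) exist, remain in $U(x_0,r)$ and converge to the only zero $x^*$ of $F$ in this ball. For $n\ge0$,*

$$\|x_{n+1}-x_n\|\le(12\theta)^{2^n-1}\|x_1-x_0\|,\qquad\|x_n-x^*\|\le\tfrac32(12\theta)^{2^n-1}\|x_1-x_0\|. \tag{21}$$

*Since $12\theta\le1/2$, the point $x_0$ is an approximate zero in Smale's sense.*

**Proof.** For $x,y$ in the ball we have $F(x)-F(y)=A(x-y)$ with some $A\in\mathcal A$. Hence $F$ is injective. If $a=0$ there is nothing more to prove. Otherwise we assume (9) and rescale the norm so that $r=1$. Put

$$\eta=\|a\|\le\theta,\qquad\rho=\frac1{14},\qquad\alpha=\frac{1-\rho}{1+\rho}.$$

Let $\|x\|<\rho$ and $\|z\|\le1$. Averaging $F'$ against a probability density gives

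$$A_1:=\frac1{2\pi}\int_0^{2\pi}F'\big(x+(1-\rho)\mathrm e^{it}z\big)(1+\cos t)\,dt=F'(x)+\frac{1-\rho}{2}F''(x)z\in\mathcal A .$$

The function $\zeta\mapsto F'(\zeta x/\rho)$ is holomorphic near the closed unit disc of $\mathbf C$. It equals $I$ at $0$ and $F'(x)$ at $\rho$. The Poisson kernel satisfies $P_\rho(t)\le1/\alpha$, so

$$A_2:=\frac1{2\pi}\int_0^{2\pi}F'(\mathrm e^{it}x/\rho)\,\frac{1-\alpha P_\rho(t)}{1-\alpha}\,dt=\frac{I-\alpha F'(x)}{1-\alpha}\in\mathcal A .$$

Consequently

$$\alpha A_1+(1-\alpha)A_2=I+\frac{169}{420}F''(x)z\in\mathcal A. \tag{22}$$

Form $\mathcal T$ with $D=U(0,\rho)$. Each $T\in\mathcal T$ is an average of operators $F''(x)z$ with $\|x\|<\rho$ and $\|z\|\le1$. In (22) we may multiply $z$ by any complex number of modulus at most 1. Since $169/420>2/5$, it follows that

$$I+\zeta T\in\mathcal A\qquad(T\in\mathcal T,\ |\zeta|\le2/5).$$

By (4), the function $\zeta\mapsto(I+\zeta T)^{-1}a$ is holomorphic for $|\zeta|<2/5$, with norm at most $\theta$. Its Taylor coefficients are $(-T)^ma$. Cauchy's estimate and $\eta\le\theta$ give

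$$\|T^ma\|\le\theta\Big(\frac52\Big)^m\le\eta\Big(\frac{5\theta}{2\eta}\Big)^m\qquad(m\ge1).$$

Thus (5) holds with $\ell_m=5\theta/(2\eta)$, and $h=20\theta<8/9$. From (18) we obtain

$$s^*\le\tfrac32\eta\le\tfrac1{16}<\rho,\qquad\xi\le\tfrac9{16}h\le12\theta .$$

Theorem 3 now gives (21). □

**Remark 4.** A center-Lipschitz condition on $U(x_0,r)$ with $r=1/(2\ell_0)$ gives $\|F'(x_0)^{-1}A-I\|\le1/2$ on $\mathcal A$. Hence it gives the bound in (4) with $\theta=4\ell_0\eta$. Theorem 1 and the proof above supply a converse for holomorphic operators. If (4) holds with $\theta\le1/24$, then the Newton–Kantorovich hypothesis holds with $h=20\theta$ on a suitably normed invariant subspace.

Let $\nu(A)=\lim_{t\downarrow0}(\|I+tA\|-1)/t$ be the logarithmic norm. It is convex and continuous, and $\|\mathrm e^{tA}\|\le \mathrm e^{t\nu(A)}$ for $t\ge0$ [20].

**Corollary 1.** *Let $F$ be holomorphic on $U(x_0,r)$. The conclusions of Theorem 4 hold with $\theta=1/24$ in each of the following cases.*

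(a) *There are an invertible $Q\in L(Y,X)$ and $\kappa<1$ such that $\|I-QF'(x)\|\le\kappa$ on the ball and $\|QF(x_0)\|\le(1-\kappa)r/24$.*

(b) *$Y=X$, and there is $c>0$ such that $\nu(-F'(x))\le-c$ on the ball and $\|F(x_0)\|\le cr/24$.*

**Proof.** Both bounds on $F'(x)$ pass to every $A\in\mathcal A$. In case (a), the Neumann series gives $\|(QA)^{-1}\|\le1/(1-\kappa)$. In case (b), $A^{-1}=\int_0^\infty \mathrm e^{-tA}dt$ has norm at most $1/c$. Hence (4) holds. □

**Remark 5.** In case (a), the contraction principle needs $\|QF(x_0)\|<(1-\kappa)r$, and affine maps show that this cannot be relaxed. Combining Theorem 2 with Cauchy's estimate for $F''$ would require a residual of order $(1-\kappa)^2r$. Corollary 1 has the optimal order $(1-\kappa)r$ in every complex Banach space.

Case (b) covers the implicit Euler equation $x=x_0+\tau f(x)$, $\tau>0$, when $f$ is holomorphic and $\nu(f'(x))\le0$ on the complex ball. The condition is then $\tau\|f(x_0)\|\le r/24$, with no bound on $\|f'\|$ or $\|f''\|$.

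For quadratic equations no convex hull is needed, and the constant improves.

**Corollary 2.** *Let $F:X\to Y$ be a continuous polynomial of degree at most two with $F(x_0)\neq0$. Suppose that $F'(x)$ is invertible and $\|F'(x)^{-1}F(x_0)\|\le\theta r$ on $U(x_0,r)$, where $\theta\le1/8$. Then the conclusions of Theorem 3 hold with $\eta=\|a\|$ and $h=8\theta$.*

**Proof.** Take $D=X$. Every $T\in\mathcal T$ equals $F''z$ for some $z\in B$, and $I+\zeta T=F'(\zeta z)$. Cauchy's estimate on $|\zeta|<r$ and $\eta\le\theta r$ give

$$\|T^ma\|\le\theta r^{1-m}\le\eta(\theta/\eta)^m\qquad(m\ge1).$$

Apply Theorem 3 with $\ell_m=\theta/\eta$. □

Without the margin $1/24$, we obtain a short chain of exact intermediate solutions.

**Corollary 3.** *Let $F$ be holomorphic on $U(x_0,r)$, and assume (4) with $0<\theta<1$. There are numbers $0=t_0<\dots<t_N=1$, with*

$$N\le\Big\lceil24\log\frac1{1-\theta}\Big\rceil,$$

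*and points $y_j\in U(x_0,r)$, with $y_0=x_0$ and $F(y_j)=(1-t_j)F(x_0)$. For each $j<N$, the point $y_j$ is an approximate zero of $F-(1-t_{j+1})F(x_0)$, with associated zero $y_{j+1}$.*

**Proof.** Define $t_j$ by $1-\theta t_j=\max\{(23/24)^j,\,1-\theta\}$, stopping when $t_j=1$. The bound on $N$ follows from $\log(24/23)\ge1/24$.

Suppose that $y_j$ has been found. Then $y_j-x_0=-t_jA^{-1}F(x_0)$ for some $A\in\mathcal A$. Hence $U(y_j,(1-\theta t_j)r)\subseteq U(x_0,r)$. The residual of the next equation at $y_j$ is $(t_{j+1}-t_j)F(x_0)$, and

$$\frac{\theta(t_{j+1}-t_j)}{1-\theta t_j}\le\frac1{24}.$$

Theorem 4 applies on the smaller ball and produces $y_{j+1}$. □

## 4. Examples

**Example 1.** Let $X=Y=\mathbf R^2$ with the maximum norm, $x_0=0$, $M\ge1$, and

$$F(u,v)=\Big(u-\eta-\tfrac12u^2-\tfrac12Mv^2,\ \ v-\frac{u^2}{2M}\Big).$$

On every ball about $x_0$ we have $\ell_0=\ell=M+1$. The elements of $\mathcal T$ have the form

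$$T=\begin{pmatrix}z_1&Mz_2\\ z_1/M&0\end{pmatrix},\qquad|z_1|,|z_2|\le1 .$$

Each of them at most doubles the quantity $\max\{|u|,M|v|\}$. Hence $\|T^ma\|\le2^m\eta$, and we can take $\ell_m=2$.

Theorem 3 applies for $\eta\le1/16$, whatever $M$ is. For $M=999$ and $\eta=1/18$,

$$2\ell\eta=(\ell_0+\ell)\eta=111.1\ldots,\qquad8\bar\ell\eta=\tfrac89 .$$

Thus the criteria of [1,2,6,9,10] fail in the given norm, while (19) holds with $\xi=1/2$. Here a better norm can be found by inspection. In the next example we do not have to find one.

**Example 2.** Let $P=(p_{ij})$ be any stochastic $d\times d$ matrix, let $0<\varepsilon<1$, and let $g\in\mathbf C^d$. Consider the discounted mean–variance equation

$$F(u)=u-g-(1-\varepsilon)\big(Pu+\tfrac12V(u)\big)=0,\qquad V(u)_i=\sum_jp_{ij}u_j^2-(Pu)_i^2 .$$

We use the maximum norm on $\mathbf C^d$, with $x_0=0$ and $r=\sqrt\varepsilon$. For $\|u\|<r$, the Cauchy–Schwarz inequality bounds the $i$th absolute row sum of $I-F'(u)$:

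$$(1-\varepsilon)\sum_jp_{ij}\big|1+u_j-(Pu)_i\big|\le(1-\varepsilon)\sqrt{1+r^2}\le1-\frac\varepsilon2 .$$

Hence $\|F'(u)^{-1}g\|\le2\|g\|/\varepsilon$. By Corollary 2, Newton's method converges for all $d$ and $P$ whenever

$$\|g\|\le\varepsilon^{3/2}/16 .$$

For comparison, take $d=2$, $p_{ij}=1/2$ and $g=(\varepsilon^{3/2}/16,\,0)$. The mean of the entries of $a$ is $\sqrt\varepsilon/32$. Testing $F''$ on the vector $(1,-1)$ gives $\ell_0\ge(1-\varepsilon)/\varepsilon$. Therefore

$$\ell_0\|a\|\ge\frac{1-\varepsilon}{32\sqrt\varepsilon},$$

which is unbounded as $\varepsilon\to0$.

**Example 3.** Theorem 4 fails for real-analytic functions on real balls. Let $F(x)=x+4\tanh x$ on $\mathbf R$. The function $F(x)-2xF'(x)$ is negative for small $x>0$ and positive at $x=2$, so it vanishes at some $x_0\in(0,2)$. Newton's method then alternates between $x_0$ and $-x_0$. However, $\mathcal A\subseteq[1,5]$, so (4) holds with $\theta=6/r$ for every $r>6$.

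**Example 4.** The convex hull cannot be omitted from (4) in Theorem 4. On the unit ball of $\mathbf C^2$ with the maximum norm, take $x_0=0$, any $\theta\in(0,1)$, $M>0$, and

$$F(u,v)=\big(u-\theta,\ \mathrm e^{M(v-u^2/2)}-1\big).$$

Every $F'(u,v)$ is invertible, and $F'(u,v)^{-1}F(0)=-\theta(1,u)$ has norm $\theta$. Nevertheless,

$$x_1=(\theta,0),\qquad x_2=\Big(\theta,\ \frac{\mathrm e^{M\theta^2/2}-1}{M}\Big),$$

so $x_2$ lies outside the ball when $M$ is large.

## References

[1] I.K. Argyros, On the Newton–Kantorovich hypothesis for solving equations, J. Comput. Appl. Math. 169 (2004) 315–332.

[2] I.K. Argyros, S. Hilout, Weaker conditions for the convergence of Newton's method, J. Complexity 28 (2012) 364–387.

[3] P. Breiding, K. Rose, S. Timme, Certifying zeros of polynomial systems using interval arithmetic, arXiv:2011.05000.

[4] A.D. Brjuno, Analytic form of differential equations, Trans. Moscow Math. Soc. 25 (1971) 131–288.

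[5] P. Deuflhard, Newton Methods for Nonlinear Problems, Springer, Berlin, 2004.

[6] A. Dubin, An improved convergence theorem for the Newton method under relaxed continuity assumptions, arXiv:1503.03543.

[7] W.B. Gragg, R.A. Tapia, Optimal error bounds for the Newton–Kantorovich theorem, SIAM J. Numer. Anal. 11 (1974) 10–13.

[8] A. Guillemot, P. Lairez, Validated numerics for algebraic path tracking, arXiv:2401.17973.

[9] J.M. Gutiérrez, M.A. Hernández, Newton's method under weak Kantorovich conditions, IMA J. Numer. Anal. 20 (2000) 521–532.

[10] L.V. Kantorovich, G.P. Akilov, Functional Analysis, Pergamon Press, Oxford, 1982.

[11] R. Krawczyk, Newton-Algorithmen zur Bestimmung von Nullstellen mit Fehlerschranken, Computing 4 (1969) 187–201.

[12] R.E. Moore, A test for existence of solutions to nonlinear systems, SIAM J. Numer. Anal. 14 (1977) 611–615.

[13] A. Neumaier, Interval Methods for Systems of Equations, Cambridge University Press, Cambridge, 1990.

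[14] A. Neumaier, Z. Shen, The Krawczyk operator and Kantorovich's theorem, J. Math. Anal. Appl. 149 (1990) 437–443.

[15] L.B. Rall, A comparison of the existence theorems of Kantorovich and Moore, SIAM J. Numer. Anal. 17 (1980) 148–161.

[16] G.-C. Rota, G. Strang, A note on the joint spectral radius, Indag. Math. 22 (1960) 379–381.

[17] J.M. Sanz-Serna, L. Abia, Order conditions for canonical Runge–Kutta schemes, SIAM J. Numer. Anal. 28 (1991) 1081–1096.

[18] C.L. Siegel, Iteration of analytic functions, Ann. of Math. 43 (1942) 607–612.

[19] S. Smale, Newton's method estimates from data at one point, in: The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics, Springer, New York, 1986, pp. 185–196.

[20] G. Söderlind, The logarithmic norm. History and modern theory, BIT 46 (2006) 631–652.
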